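# Limits of Online Power Flow Solvers: Tracking a Unique High-Voltage Solution Is PromiseUEOPL-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the online power flow solver of Picallo, Liao-McPherson, Bolognani and Dörfler can be accelerated. Its guarantee assumes a unique high-voltage solution with an invertible Jacobian, and requires sufficiently many inner steps per sample. Suppose that this assumption holds along a segment of injections and that the exact solution at one end is given. We prove that solving the power flow at the other end is complete for PromiseUEOPL, a class that contains P-matrix linear complementarity and is hard under cryptographic assumptions. Hardness persists when only one active injection changes, all voltage phasors stay arbitrarily close to nominal, no second solution has all magnitudes within ±50% of nominal, and only a small constant voltage accuracy is required. The hard networks are meshed and, necessarily, ill-conditioned. We also give an unconditional example with $n$ buses whose unique high-voltage solution makes $2^{\Omega(n^{1/3})}$ swings of constant size during one load ramp.

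**Index Terms:** AC power flow, computational complexity, high-voltage solution, online power flow solver

## I. Introduction

Real-time grid control with few sensors relies on a model to turn estimated loads into voltages. The scheme of [1] does this with an online power flow solver that updates the previous solution in $N$ inner steps. If the high-voltage solution is unique and its Jacobian is invertible, then for large enough $N$ the residual is eventually at most $L_h/N$ [1, Prop. 1]. The solver error then enters the tracking bounds of the controller [1, Thms. 1, 2]. The required $N$ is not quantified there. The setting looks favorable, since there is a warm start, no bifurcation, and no choice between solutions. We ask whether some solver can handle every such sample in polynomial time.

Known efficient methods need more structure: a radial network with uniform R/X ratio [2], light loading or small load changes [3], [4], or a domain of monotonicity [5]. General path following takes a number of steps polynomial in a condition number [6], which can be exponential in the input length.

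Known hardness results do not settle the question. The NP-hardness of AC feasibility [7], [8] concerns existence, which is guaranteed here. The PSPACE-completeness of homotopy methods for fixed points and games [9] concerns which of several solutions is selected. The closest work is on unique lines [10], [11] and their embedding in continuous local search [12]. There the function is an arbitrary circuit rather than a physical network.

We make three contributions. First, we embed any unique line in a network of resistive-inductive lines and PQ buses, while controlling all exact and approximate solutions in a wide voltage band. Second, we prove a converse reduction. Together these give completeness, and they relate the condition number of the network polynomially to the length of the line. Third, we construct a unique high-voltage solution with superpolynomially many oscillations.

Section II defines the problems and Section III describes the network. Section IV states the results and Section V gives the example. Proofs are in the appendices.

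## II. Power System Model and Problem Setup

### A. Power flow equations and high-voltage solution

Consider a single-phase network with a slack bus $V_0=1$, PQ buses $1,\dots,n$, and no shunts. Every line has positive resistance and reactance. Its *weight* $c_{ij}$ is its conjugate admittance, which has the same argument as its impedance. The normalized power flow equations are

$$h_i(V,S)=\frac{\sum_j c_{ij}V_i\overline{(V_i-V_j)}-S_i}{\sum_j c_{ij}}=0. \tag{1}$$

We use rectangular coordinates and the maximum norm, and write $J=\nabla_Vh$. Normalizing the rows does not change Newton's method or the solver of [1]. Since $\sum_j|c_{ij}|\le\sqrt2\,|\sum_jc_{ij}|$, the derivatives of $h$ in $V$ are bounded on bounded sets, uniformly over all networks.

Let $\mathcal B(r)$ be the set of $V$ with $\big||V_i|-1\big|\le r$ for all $i$, with arbitrary angles. We call a solution *high-voltage* if it lies in $\mathcal B(1/2)$. Between two samples the injections are $S(\tau)=S(0)+\tau\Delta S$, $\tau\in[0,1]$. We use the following quantitative form of [1, Assumption 1].

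**Assumption 1.** For each $\tau\in[0,1]$ there is exactly one high-voltage solution $V(\tau)$. It lies in $\mathcal B(1/4)$, and $\|J(V(\tau))^{-1}\|\le\kappa$, where $\kappa\ge1$.

**Problem 1 (Online power flow).** Given a network, $V(0)$, $\Delta S$, $\kappa$ and $\rho>0$, all rational and in binary, such that Assumption 1 holds, find $z\in\mathcal B(1/2)$ with $\|h(z,S(1))\|\le\rho$.

### B. Unique lines

A *unique line* is a sequence of words $\xi_0,\dots,\xi_T\in\{0,1\}^m$, where $\xi_k$ contains $k$ in a fixed field of $\lceil\log_2(T+1)\rceil$ bits. It is given by $T$, $\xi_0$ and three Boolean circuits of total size $s\ge m$. The first maps $\xi_k$ to $\xi_{k+1}$, the second maps $\xi_{k+1}$ to $\xi_k$, and the third accepts exactly the words $\xi_k$.

**Problem 2.** Given a unique line, find $\xi_T$.

This is the promise version of Unique End of Potential Line, which defines the class PromiseUEOPL [10]. In the original form, the path carries a strictly increasing integer potential that starts at zero. Pairing each $k$ with the last vertex of potential at most $k$ gives our form. Conversely, the index is a potential.

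The class contains P-matrix linear complementarity, unique sink orientations and simple stochastic games [10]. Problem 2 has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [11], [12].

By padding, we assume that $T$ is even and that $s$ exceeds a suitable constant. A quantity is *tame* if it is at most $(sT)^{O(1)}$ in modulus. The letter $M$ denotes a tame bound that may change between occurrences.

## III. Embedding a Unique Line in a Power Grid

### A. Blocks and structure

Fix $\varepsilon\in(0,1/4)$ and a nonempty open interval of positive R/X ratios. Let $\Sigma\subset\mathbb C$ be the corresponding open sector of weights. Constants may depend on $\varepsilon$ and $\Sigma$. There are three blocks.

1. *Logic:* a quadratic system whose only solution in a box runs through $\xi_0,\dots,\xi_T$ as $\tau$ increases.
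2. *Core:* a network that reproduces this system in small voltage deviations.
3. *Amplifiers:* feeders that magnify these deviations. They make the answer visible, and they force every unwanted solution out of the voltage band.

The logic uses reversible computation [13], clocked bistable storage [14] and the majority polynomial [15]. The amplifiers suppress back-action through geometrically decreasing weights, as in [16].

### B. Logic block

Merge the three circuits into one NAND circuit, changing $s$ by a constant factor. Number its nodes $1,\dots,s$ topologically, with the $m$ inputs first. Nodes $i^+$ and $i^-$ carry bit $i$ of the successor and the predecessor. For $r\in\{0,1\}$, node $v_r$ is zero exactly when the input is some $\xi_k$ with $k\equiv r\pmod 2$. Let $X_k\in\{0,1\}^s$ list the node values on input $\xi_k$.

Let $R$ be the $\ell$-fold composition of $p(x)=3x^2-2x^3$, where $\ell=O(\log(sT))$ is fixed in Appendix B. This polynomial approximately rounds to $\{0,1\}$, and $H(x)=R(1/2+x/4)$ approximates a unit step.

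Put $t=T\tau$ and define the clock

$$Z=(1+\mathrm j\tilde\pi t/2^{\ell'})^{2^{\ell'}}.$$

Choose a rational $\tilde\pi$ near $\pi$ and $\ell'=O(\log T)$ so that $|Z-e^{\mathrm j\pi t}|\le10^{-3}$ on $[0,T]$. With $Z_r=(-1)^rZ$, define

$$w_r=H(\operatorname{Re}Z_r),\quad d_r=H(\operatorname{Im}Z_r),\quad \alpha_{r,i}=H\Big(\operatorname{Re}Z_r+\frac12+\frac{s-i}{4s}\Big).$$

Two registers $x_0,x_1\in\mathbb R^s$ store $X_k$ for even and odd $k$. With $r'=1-r$, they satisfy $x=\Phi(x)$, where

$$\begin{aligned}\Phi_{r,i}&=\alpha_{r,i}\big[w_rR(x_{r,i})+w_{r'}d_rR(x_{r',i^-})+w_{r'}(1-d_r)R(x_{r',i^+})\big],&& i\le m,\\ \Phi_{r,i}&=\alpha_{r,i}\big[1-R(x_{r,i_1})R(x_{r,i_2})\big],&& i>m.\end{aligned}\tag{2}$$

Here $i_1,i_2$ are the parents of gate $i$. One register holds its word while the other is erased and rewritten, one node at a time.

To exclude other fixed points we use the *tests*

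$$\tfrac43\big(x_{r,i}-\tfrac12\big),\quad 32w_rx_{r,i}(1-x_{r,i}),\quad 8w_rx_{r,v_r},\quad 2w_r(I_r-t)^2. \tag{3}$$

Here $I_r$ is the binary-weighted sum of the values $R(x_{r,i})$ in the index field. Each test will be forced to have modulus at most one. Appendix B converts (2) and (3) into a system

$$y\circ y=Ay+b(\tau),\qquad y\in\mathbb R^K, \tag{4}$$

restricted to a box, where $\circ$ is the entrywise product.

### C. Core block

Fix a small rational $\eta>0$. A *cell* with scale $e\in\Sigma$ and parameter $\sigma\in(0,1]$ consists of a hub with voltage $V$ and a leaf with voltage $W$, joined by a line of weight $e/\eta^2$. The leaf injects $\mathrm je\sigma/\eta$. Its equation $W\overline{(W-V)}=\mathrm j\eta\sigma$ is solved by

$$W(V)=V\Big(\tfrac12+\sqrt{\tfrac14-\chi^2}-\mathrm j\chi\Big),\qquad \chi=\eta\sigma/|V|^2.$$

The hub then sends $e(\psi(|V|)-\mathrm j\sigma/\eta)$ into this line, where

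$$\psi(a)=\frac{a^2-\sqrt{a^4-4\eta^2\sigma^2}}{2\eta^2}.$$

The hub injects $e(\psi(1)-\mathrm j\sigma/\eta)$, so the cell acts as the load $e(\psi(|V|)-\psi(1))$. As $\eta\to0$, $\psi$ tends to $\sigma^2/a^2$ with all derivatives on $[1/2,3/2]$.

The core has one cell for each variable of (4), with $\sigma$ defined by $\sqrt{1-4\eta^2\sigma^2}=1/(1+\eta^2)$. Then $\psi'(1)=-1$ and

$$\varphi(a):=a^2-a+\psi(a)-\psi(1)=\gamma(a-1)^2+O(|a-1|^3),$$

where $\gamma=5/2+3\eta^2+\eta^4$. Appendix C connects the hubs so that their equations, divided by their scales $e_i$, are

$$\varphi(|V_i|)+|V_i|-V_i-\delta V_i\big(C\,\overline{(V-\mathbf 1)}\big)_i-\delta^2\beta_i(\tau)=0. \tag{5}$$

Here $\delta>0$ is small, $\operatorname{Re}C=\gamma A$ and $\operatorname{Re}\beta=\gamma b$. We choose $\operatorname{Im}\beta_i$ so that the additional injection $\delta^2e_i\beta_i$ is real.

### D. Amplifier block

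Attach to each core hub a chain of $L$ cells with $\sigma=1/10$. Fix a rational $e\in\Sigma$ and a small $\nu>0$. Cell $l$ has scale $\nu^le$, and a line of the same weight joins its hub to the preceding hub.

Write $U_0$ for the core hub voltage and $U_1,\dots,U_L$ for the hub voltages in its chain. After each hub equation is divided by its scale, the next cell contributes only $O(\nu)$. At $\nu=0$ the equation of cell $l$ is equivalent to

$$U_{l-1}=f(|U_l|)\frac{U_l}{|U_l|},\qquad f(a)=a+\frac{\psi(a)-\psi(1)}a. \tag{6}$$

The map $f$ is an increasing contraction of $[1/2,3/2]$ with fixed point $1$. Thus the wide band at the end of the chain imposes a very narrow band on the core hub. This enforces the box in (4).

## IV. Complexity Analysis

### A. Hardness

We first state what the logic block achieves.

**Proposition 1.** For every constant $\Lambda\ge3$, a unique line can be converted in polynomial time into a system (4) with tame rational coefficients such that:

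1. The dimension $K$ and the number of nonzero entries of $A$ are $O(s\log(sT))$. The vector $b$ is affine in $\tau$, and only one entry varies.
2. For each $\tau\in[0,1]$ there is a solution with $\|y(\tau)\|\le2$, and
$$\|y-y(\tau)\|\le M\|y\circ y-Ay-b(\tau)\|\quad\text{whenever }\|y\|\le\Lambda.$$
3. For even $k$, $m$ designated entries of $y(k/T)$ are within $1/(sT)$ of the bits of $\xi_k$.
4. The vector $y(0)$ is computable in time polynomial in $s$ and the number of bits requested.

*Proof:* Appendix B. ∎

The next theorem transfers these properties to the exact AC equations.

**Theorem 1 (Embedding).** Fix $\varepsilon$ and $\Sigma$ as above. There are $c_0>0$ and a polynomial-time algorithm that converts any unique line into a network with weights in $\Sigma$, together with rational $V(0)$ and $\Delta S$, such that:

1. There are $n=O(s\log^2(sT))$ buses, and only one active injection varies.
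2. For each $\tau\in[0,1]$ there is a solution with $|V_i(\tau)-1|\le\varepsilon$ for all $i$. For a tame $\kappa$,
$$\|V-V(\tau)\|\le\kappa\|h(V,S(\tau))\|\quad\text{for all }V\in\mathcal B(1/2). \tag{7}$$
3. There are $m$ output buses. At $\tau=k/T$ with $k$ even, the magnitude at output bus $i$ is at most $1+c_0$ if bit $i$ of $\xi_k$ is zero, and at least $1+4c_0$ otherwise.

*Proof:* Appendix C. ∎

Inequality (7) gives uniqueness in $\mathcal B(1/2)$. Letting $V\to V(\tau)$ shows that $\|J^{-1}\|\le\kappa$, so Assumption 1 holds. It also shows that a solver cannot obtain a small residual at an unrelated point of the band.

### B. Completeness

The construction captures the full difficulty of Problem 1.

**Theorem 2 (Converse).** Every instance of Problem 1 can be converted in polynomial time into a unique line of length $T=O(\kappa^2)$. From $\xi_T$ one can compute in polynomial time a solution $z$ of Problem 1 with $\|z-V(1)\|\le\rho$.

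*Proof:* Appendix D. ∎

**Corollary 1.**

1. Problem 1 is PromiseUEOPL-complete. It remains hard on the networks of Theorem 1, even if the task is only to find the final voltage magnitudes within $c_0$.
2. There is a constant $K_0$ with the following property for every fixed $\omega>0$. A solver running in time $(\kappa/\rho)^\omega$ times a polynomial in the input length solves Problem 2 in time $T^{K_0\omega}\operatorname{poly}(s)$.
3. Conversely, time $T^\omega\operatorname{poly}(s)$ for Problem 2 gives time $\kappa^{2\omega}$ times a polynomial in the input length for Problem 1.

*Proof:* Apply Theorem 1 with $\rho=c_0/(2\kappa)$. By (7), any answer gives the final magnitudes within $c_0$, and these determine $\xi_T$. Both $\kappa$ and $1/\rho$ are tame. Theorem 2 gives the reverse statements. ∎

**Remark 1.** Run the solver of [1] on (1) from the exact $V(0)$. Within distance $O(1/\kappa)$ of the solution, with a small enough constant, each inner step has length $O(\kappa/N)$. The residual recursion of [1] therefore holds with $L_h=O(\kappa^2)$. The resulting voltage error is $O(\kappa^3/N)$, so the iterates stay in that neighborhood once $N$ exceeds a constant multiple of $\kappa^4$.

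The work of that solver is thus polynomial in $\kappa$ and $1/\rho$. Following the line of Theorem 2 needs only $O(\kappa^2)$ steps. By Corollary 1, the exponent of $\kappa$ can be made arbitrarily small if and only if the same is possible for the exponent of $T$ in Problem 2.

## V. Test Case

We apply the construction to a binary counter, which gives a statement free of complexity assumptions.

**Corollary 2.** For fixed $\varepsilon$ and $\Sigma$, there are arbitrarily large $n$-bus networks satisfying Assumption 1, with all phasors within $\varepsilon$ of $1$, in which a linear ramp of one active injection makes one voltage magnitude cross $[1+c_0,1+4c_0]$ at least $2^{\Omega(n^{1/3})}$ times.

*Proof:* Let $\xi_k$ be $k$ in binary and $T=2^q$. Then $s=O(q)$ and $n=O(q^3)$. The second-lowest bit alternates on $k=0,2,\dots,T$, so its output bus makes at least $T/2$ crossings. ∎

A continuous piecewise-linear function that stays within $c_0$ of this magnitude has increments of alternating sign on $T/2$ consecutive intervals. It therefore has at least $T/2$ pieces, wherever its breakpoints are placed.

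## VI. Conclusions and Outlook

Uniqueness, an invertible Jacobian, near-nominal voltages and an exact warm start make online power flow exactly as hard as finding the end of a unique line. Unless that problem is easy, a polynomial-time guarantee needs further assumptions, such as a quantitative margin from singularity.

These are worst-case results. The hard networks are close to singular, as Theorem 2 shows they must be. They are also meshed, have slightly nonuniform R/X ratios, and use a very wide range of impedance magnitudes. We have not determined whether these last three features can be removed.

## Appendix A: A Perturbation Lemma

We say that $F$ *pins* $x^*$ on $\Omega$ with constant $M\ge1$ if $F(x^*)=0$, the set $\Omega$ contains the ball of radius $1/M$ about $x^*$, and

$$\|x-x^*\|\le M\|F(x)\|\quad\text{on }\Omega.$$

If no constant is named, it is tame. When $\Omega$ has tame diameter, it suffices to check the inequality for residuals below an inverse tame threshold.

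**Lemma 1.** Let a square system $F$ pin $x^*$ on $\Omega$ with constant $M$, and let $\nabla F$ be $M$-Lipschitz on the above ball. Suppose that $\|G-F\|\le\vartheta$ on $\Omega$ and $\|\nabla G-\nabla F\|\le\vartheta$ on the ball, where $\vartheta\le1/(8M^3)$. Then $G$ pins a point $\tilde x$ on $\Omega$ with constant $3M$, and $\|\tilde x-x^*\|\le M\vartheta$.

*Proof:* Pinning gives $\|\nabla F(x^*)^{-1}\|\le M$. On the ball of radius $r=1/(4M^2)$, the map $x\mapsto x-\nabla F(x^*)^{-1}G(x)$ is $\frac12$-Lipschitz, and it moves the center by at most $M\vartheta\le r/2$. Its fixed point $\tilde x$ satisfies $\|\tilde x-x^*\|\le M\|F(\tilde x)\|\le M\vartheta$.

Inside this ball, $\|x-\tilde x\|\le2M\|G(x)\|$. Outside it, $M\vartheta\le\frac12\|x-x^*\|$. Hence $\|x-x^*\|\le2M\|G(x)\|$ and $\|x-\tilde x\|\le3M\|G(x)\|$. ∎

The contraction also computes $\tilde x$ from $x^*$, gaining one bit per iteration. Below we choose the small parameters $\mu,\delta,\nu$ in this order. Each is an inverse fixed power of $sT$, determined by bounds that do not depend on it. All estimates are uniform in $\tau$.

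## Appendix B: Proof of Proposition 1

*Rounding.* The polynomial $p$ maps $[-1/4,5/4]$ into $[0,1]$ and satisfies $p(1-x)=1-p(x)$. In particular $w_0+w_1=1$.

Take $x\in[-1/4,5/4]$ with $|x-1/2|\ge1/(40s)$. Since $p(1/2+u)=1/2+3u/2-2u^3$, some $\ell_0=O(\log s)$ iterations bring $x$ within $1/6$ of its nearest bit. Each further iteration maps an error $u$ to at most $3u^2$.

Put $\ell=\ell_0+\lceil\log_2(sT)\rceil$, and call a quantity *negligible* if it is at most $M2^{-sT/2}$. At such $x$, both the rounding error and $R'(x)$ are negligible, the latter because $p'(x)=6x(1-x)$. On the whole interval, $|R'|\le5^\ell$ is tame.

Call a signal $H(u)$ *on* if $u\ge1/(10s)$ and *off* if $u\le-1/(10s)$. It is then negligibly far from $1$ or $0$, respectively.

*The intended fixed point.* Fix $t$. Let $k_r\in[0,T]$ be a nearest integer of parity $r$, so that $|t-k_r|\le1$ and $Z_r$ is within $10^{-3}$ of $e^{\mathrm j\pi(t-k_r)}$. The definitions give three facts.

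- (a) If $\alpha_{r,i}$ is not off, then $\alpha_{r,i'}$ is on for all $i'<i$.
- (b) If $w_r$ is not off, then all $\alpha_{r,i}$ are on and $|t-k_r|\le0.54$.
- (c) If neither $\alpha_{r,i}$ nor $w_{r'}$ is off, then $-0.85\le\operatorname{Re}Z_r\le0.1$. Hence either $d_r$ is on and $k_{r'}=k_r+1$, or $d_r$ is off and $k_{r'}=k_r-1$.

Set $\bar x_{r,i}=\alpha_{r,i}X_{k_r,i}$. Call $x\in[-1/4,5/4]^{2s}$ *correct* if $|x_{r,i}-X_{k_r,i}|\le0.3$ whenever $\alpha_{r,i}$ is on.

By (a)–(c), each term of (2) either has a negligible coefficient, or reads only entries whose $\alpha$ is on. At a correct point, a term of the second kind returns the bit $X_{k_r,i}$ times its coefficient, up to a negligible error. Thus $\Phi(x)-\bar x$ and $\nabla\Phi(x)$ are negligible at every correct point.

All points of $Q=\{\|x-\bar x\|\le1/5\}$ are correct. So $\Phi$ contracts $Q$ into itself, its fixed point $x^*\in[0,1]^{2s}$ is negligibly far from $\bar x$, and

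$$\|x-x^*\|\le2\|x-\Phi(x)\|\quad\text{on }Q. \tag{8}$$

By (b), all tests (3) have modulus at most $3/4$ at $x^*$.

*Excluding other points.* Suppose that all tests have modulus at most one and that $\|x-\Phi(x)\|\le0.01$. We claim that $x\in Q$. The first test gives $x\in[-1/4,5/4]^{2s}$.

Consider a register with $w_r\ge1/4$. By the second test, its entries are within $1/4$ of bits. All its $\alpha_{r,i}$ are on, so the gate equations show that these bits are the node values on some input $\xi$. The third test gives $\xi=\xi_k$ with $k\equiv r\pmod2$. The fourth gives $|k-k_r|\le\sqrt2+0.55<2$. Hence $k=k_r$.

If instead $w_r<1/4$, the preceding argument applies to register $r'$. By (c) and (2), each input of register $r$ whose $\alpha$ is on lies within $0.27$ of its intended bit. By (a) and induction, so does each gate whose $\alpha$ is on.

Thus $x$ is correct. It follows that $\Phi(x)$ is negligibly far from $\bar x$, which proves the claim.

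*Quadratic form.* For each test $g$, also compute $(\Lambda+1)g^{2^{\ell''}}$. Choose the constant $\ell''$ so that this value is at most one at $x^*$.

Introduce a variable equal to $\tau$, and a variable for each intermediate result in the evaluation of $\Phi$ and of these powers. Express products through squares. The defining equations of these variables, together with $x=\Phi(x)$, form a square system

$$F(u)=A'u+A''(u\circ u)+b'(\tau)=0.$$

It has $O(s\log(sT))$ variables and nonzero coefficients, and $\tau$ appears in one equation. Rescale the auxiliary variables so that the solution $u^*$ extending $x^*$ has $\|u^*\|\le1$ for every $\tau$. The tests and their powers need no rescaling.

The evaluation has depth $O(\log(sT))$. Along any path, all but a constant number of operations have bounded fan-in and coefficients, and the remaining ones have tame coefficients. Errors therefore grow by a tame factor while the variables stay bounded by $\Lambda+1$.

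Let $\|u\|\le\Lambda$ and let $\|F(u)\|$ be below a suitable inverse tame threshold. By induction along the evaluation, the auxiliary variables are within $M\|F(u)\|\le1$ of their exact values at $x$. Thus $(\Lambda+1)|g(x)|^{2^{\ell''}}\le\Lambda+1$ for every test, and $\|x-\Phi(x)\|\le M\|F(u)\|\le0.01$. The claim and (8) show that $F$ pins $u^*$ on the box.

Consequently the system

$$u\circ u-q=0,\qquad A'u+A''q+b'(\tau)=0$$

pins $(u^*,u^*\circ u^*)$ on $\{\|(u,q)\|\le\Lambda\}$. Subtract $\mu\,q\circ q$ from the second group of equations and apply Lemma 1. Dividing that group by $-\mu$ gives (4) with $y=(u,q)$, and proves items 1 and 2.

At an even integer $t=k$, register $0$ of $x^*$ is negligibly far from $X_k$. This gives item 3 for small $\mu$. At $t=0$ the point $\bar x$ is known, so the contractions above give item 4. ∎

## Appendix C: Proof of Theorem 1

*1) Constants.* For an amplifier cell, as $\eta\to0$,

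$$f'(a)\to1-\frac{3-a^2}{100a^4}\in[0.56,0.9986]\quad\text{uniformly on }[1/2,3/2].$$

Fix $\eta\le\varepsilon/8$ so that $1/2\le f'\le0.999$ on this interval, and let $\lambda=f'(1)$. Orbits of $f$ approach $1$ geometrically and $\log f'$ is Lipschitz. Hence there is a constant $\Gamma\ge1$ such that all iterates $f^l$ satisfy

$$\lambda^l/\Gamma\le(f^l)'\le\Gamma\lambda^l\quad\text{on }[1/2,3/2]. \tag{9}$$

Apply Proposition 1 with $\Lambda=6\Gamma^2/\varepsilon+2$.

*2) Coupling the hubs.* Choose the scales $e_i$ equally spaced on a fixed rational segment in $\Sigma$ that is not collinear with the origin. For $i<j$, solve

$$\operatorname{Re}(E_{ij}/e_i)=\gamma A_{ij},\qquad\operatorname{Re}(E_{ij}/e_j)=\gamma A_{ji}.$$

The determinant has modulus $\Omega(1/K)$, so $E_{ij}$ is tame and rational. Set $E_{ji}=E_{ij}$, $E_{ii}=\gamma e_iA_{ii}$ and $C_{ij}=E_{ij}/e_i$. To obtain (5), we need a linear network whose weighted Laplacian, grounded at the slack and Kron-reduced to the hubs, is $\operatorname{diag}(e_i)-\delta E$.

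Fix rational $e,e'\in\Sigma$ with different arguments. A *ladder* joins two hubs by a path through $l\ge1$ buses with zero injection. Its path lines have weight $\theta e$, and each internal bus is tied to the slack with weight $e'$. Its reduced off-diagonal entry is

$$-\theta^{l+1}e\,(e/e')^l(1+O(\theta)).$$

Since $0<|\arg(e/e')|<\pi/2$, finitely many values of $l$ and a small rational constant $\theta$ give entries that positively span $\mathbb C$.

Each $-\delta E_{ij}$ with $i\ne j$ is therefore realized by at most two parallel ladders, multiplied by positive rational factors of size $O(\delta M)$. Their diagonal contributions are $O(\delta M)$. The remaining diagonal entry at hub $i$ is $e_i+O(\delta M)$. It lies in $\Sigma$ for small $\delta$, and we realize it by a line to the slack.

*3) Eliminating leaves and ladders.* Divide each hub equation by its scale, and normalize the other equations as in (1). These equations differ from (1) by row factors bounded above and below by constants. Let $F$ be the resulting system at $\nu=0$.

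Let $V\in\mathcal B(1/2)$ and $\rho=\|F(V)\|$. Each leaf satisfies $W=V_{\rm hub}-\mathrm j\eta\sigma/\overline W+O(\rho)$. The map $W\mapsto\eta\sigma/\overline W$ is $\frac14$-Lipschitz on $|W|\ge1/4$, so $W=W(V_{\rm hub})+O(\rho)$.

After division by the bus voltage, the equations of the internal ladder buses are linear in the conjugate voltages, with matrix $I+O(\theta)$. These voltages are thus within $O(\rho)$ of their Kron-reduction values. Consequently (5) and (6) hold up to $O(\rho)$.

*4) The core.* Write the core hub voltages as $V=\mathbf 1+\delta y+\mathrm j\delta^2\zeta$, with $y,\zeta$ real.

Suppose that (5) holds up to $O(\delta^2)$ and that $\big||V_i|-1\big|\le(\Lambda-1)\delta$ at all core hubs. Then (5) gives $|V_i|-V_i=O(\delta M)$, so $V-\mathbf 1=O(\delta M)$. Substituting this back gives $|V_i|-V_i=O(\delta^2M)$. For small $\delta$, the point therefore lies in

$$\Omega=\{\|y\|\le\Lambda,\ \|\zeta\|\le M_1\},$$

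where $M_1$ is tame and independent of $\delta$.

On $\Omega$, the left side of (5) divided by $\delta^2$ equals

$$\gamma\,(y\circ y-Ay-b)-\mathrm j\big(\zeta+\operatorname{Im}(Cy+\beta)\big)$$

up to $O(\delta M)$, in value and in first derivative. Take $M_1$ large enough that $\Omega$ contains the unit ball about the zero given by $y(\tau)$. Proposition 1 shows that the displayed system pins this zero on $\Omega$.

By Lemma 1, for small $\delta$, (5) pins an exact solution $V^*$ on the corresponding set of voltages. It satisfies

$$|V_i^*|=1+\delta y_i(\tau)+O(\delta^2M),\qquad\arg V_i^*=O(\delta^2M), \tag{10}$$

with $M$ independent of $\delta$. Fix $\delta$ so that these error terms are at most $\delta/(sT)$.

*5) The amplifiers.* Since $1/2\le\lambda\le0.999$, there is $L=O(\log(sT))$ with

$$6\Gamma\delta/\varepsilon\le\lambda^L\le12\Gamma\delta/\varepsilon.$$

By (9), the image of $[1-\varepsilon/2,1+\varepsilon/2]$ under $f^L$ contains $[1-3\delta,1+3\delta]$. So (6) extends $V^*$ along every chain, with constant phase and with magnitudes within $\varepsilon/2$ of $1$. Leaves differ from their hubs by at most $2\eta$, and ladder buses are within $O(\delta)$ of $1$. We obtain a zero $V^*$ of $F$ with all phasors within $0.8\varepsilon$ of $1$.

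Now take any $V\in\mathcal B(1/2)$ with $\rho=\|F(V)\|\le\delta^2$. Since $f$ is a contraction, Step 3 gives on every chain

$$|U_0|=f^l(|U_l|)+O(\rho),\qquad \frac{U_l}{|U_l|}=\frac{U_0}{|U_0|}+O(l\rho). \tag{11}$$

Taking $l=L$ yields

$$\big||U_0|-1\big|\le\Gamma\lambda^L/2+O(\rho)\le(\Lambda-1)\delta.$$

By Step 4, the core voltages correspond to a point of $\Omega$, and so they are within $M\rho$ of those of $V^*$. As $\lambda^{-L}$ is tame, (9) and (11) extend this bound to the chains. Step 3 extends it to all other buses. Thus $F$ pins $V^*$ on the whole of $\mathcal B(1/2)$.

The output buses are the last hubs of the chains attached to the designated entries of $y$. By (9) and (10), at an even integer $t$ a bit $0$ gives a magnitude deviation $O(1/(sT))$. A bit $1$ gives a positive deviation of at least $(1-2/(sT))\,\varepsilon/(12\Gamma^2)$. Item 3 of the theorem therefore holds, with a constant margin, for any rational $0<c_0\le\varepsilon/(60\Gamma^2)$.

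*6) Positive $\nu$ and rational data.* Compute a rational vector $V^0$ within $\nu$ of $V^*(0)$. This takes polynomial time, using Proposition 1, the contraction of Lemma 1, and bisection to invert $f$.

Build the network with this $\nu>0$. Replace its injections at $\tau=0$ by the rational values for which $V^0$ is an exact solution, and keep $\Delta S_i=\delta^2e_i(\beta_i(1)-\beta_i(0))$. The vector $\Delta S$ has a single nonzero entry, which is real.

The scaled equations of this network differ from $F$ by $O(\nu)$ in value and in first derivative on $\mathcal B(1/2)$. For small $\nu$, Lemma 1 gives (7) and preserves the voltage bounds. Uniqueness gives $V(0)=V^0$. The network has $O(KL)=O(s\log^2(sT))$ buses, and all its data have polynomial bit length. ∎

## Appendix D: Proof of Theorem 2

Each index needs exactly one verifiable word. Rounding $V(\tau)$ is unsuitable because it would require resolving near-ties. We use exact zeros of a piecewise-linear system instead.

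Write each product in $h$ as a difference of squares. Replace each square by its linear interpolant on the grid $\vartheta\mathbb Z$, and call the result $\tilde h$. The difference $\tilde h-h$ has size $O(\vartheta^2)$ and Lipschitz constant $O(\vartheta)$.

Let $r=c_1/\kappa$ and $\vartheta=c_2/\kappa$, where the rational constant $c_1$ is chosen small, and then $c_2$. If $\|J(z_0)^{-1}\|\le2\kappa$, the chord map

$$z\mapsto z-J(z_0)^{-1}\tilde h(z,S(\tau)) \tag{12}$$

is $\frac12$-Lipschitz on the ball of radius $r$ about $z_0$. The same holds with $h$ in place of $\tilde h$.

*The words.* For $z_0=V(\tau)$, the map (12) moves the center by $O(\kappa\vartheta^2)\le r/20$. So $\tilde h$ has exactly one zero $\tilde V(\tau)$ within $r$ of $V(\tau)$. This zero is within $r/10$ of $V(\tau)$, lies in $\mathcal B(1/3)$, and satisfies $\|J^{-1}\|\le2\kappa$.

Both ends of the segment have solutions in the band, so $\partial_\tau h=O(1)$. By uniqueness and the implicit function theorem, $V(\tau)$ is $O(\kappa)$-Lipschitz. Choose $T=O(\kappa^2)$ so that consecutive points $\tilde V(k/T)$ are within $r/3$ of each other.

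The point $\tilde V(k/T)$ is a zero of an affine piece of $\tilde h$. The matrix of that piece is within $O(\vartheta)$ of $J$, so it is invertible. Hence $\tilde V(k/T)$ is rational with a known polynomial bound on its bit length. Let $\xi_k$ be a canonical fixed-length encoding of $(k,\tilde V(k/T))$.

*Successor and predecessor.* Iterate (12) from $z_0=\tilde V(k/T)$ with $\tau=(k\pm1)/T$. The distance to the neighboring zero at least halves at each step. Polynomially many steps at polynomial precision, followed by continued-fraction reconstruction, recover that zero exactly. The same procedure computes $\xi_0$ from $V(0)$.

*Verification.* Accept a canonical encoding of $(k,z)$ with $0\le k\le T$ if

$$\tilde h(z,S(k/T))=0,\qquad z\in\mathcal B(1/3),\qquad\|J(z)^{-1}\|\le2\kappa.$$

These are exact rational tests, and $\xi_k$ passes them. Conversely, an accepted $z$ has $\|h\|=O(\vartheta^2)$. The chord map for $h$ centered at $z$ then gives an exact solution within $r/10$ of $z$. This solution lies in $\mathcal B(1/2)$, so it equals $V(k/T)$ by Assumption 1. Therefore $z=\tilde V(k/T)$.

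These procedures give the three circuits of a unique line. Finally, the chord iteration for $h$ started at $\tilde V(1)$ converges to $V(1)$, and it reaches the required accuracy in $O(\log(2+1/\rho))$ steps. ∎
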